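# Ergodic Coverage at Rate $K^{-2}\ln^{2/3}(1/\alpha)$: Matching Fixed-Horizon Bounds for Non-Stalling Planar Trajectories of Bounded Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The pushforward framework of Aghazadeh, Malekzadeh, Ghasemi and Pishro-Nik covers a planar density by sending $K$ independent radial cycles through a learned map. For a fixed Lipschitz test function, its statistical error is $O(K^{-1/2}\ln^{1/2}(1/\alpha))$ with probability $1-\alpha$. We determine how far this rate can be improved when $K$ and $\alpha$ are known in advance.

We construct randomly bent latent cycles with exactly uniform mean occupancy and error $O(K^{-2}\ln^{2/3}(1/\alpha))$ under every Lipschitz map. On the annulus of inner radius $\delta$, bending adds $O(1+\ln(1/\delta))$ acceleration energy per cycle to the $\Theta(\delta^{-4})$ already spent for small $\delta$.

We prove a matching lower bound for $e^{-K^{6/5}}\le\alpha\le\alpha_0$, where $\alpha_0>0$ is a constant. It applies to every random trajectory that stays in a bounded region, has speed bounded below, and has bounded mean acceleration energy. The target may be any bounded density that is Lipschitz and positive on some disc. The exponent $2/3$ comes from the energy constraint: without it, the usual exponent $1/2$ is attainable.

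## 1 Introduction

Ergodic coverage asks a moving agent to spend time in each region in proportion to a target density $f$. Suppose a mission consists of $K$ cycles, each flown out and back along a leg $\mathbf x_k:[0,1]\to\mathbb R^2$. Its error on a test function $\varphi$ is

$$
S_K(\varphi)-\int\varphi f,\qquad\text{where}\quad S_K(\varphi)=\frac1K\sum_{k=1}^K\int_0^1\varphi(\mathbf x_k(s))\,ds. \tag{1}
$$

We ask how small (1) can be made with probability $1-\alpha$. The function $\varphi$ is Lipschitz, unknown to the planner, and fixed before the random legs are drawn.

Aghazadeh et al. [1] take $\mathbf x_k=G\circ\mathbf z_k$, where the $\mathbf z_k$ are radial legs in an annulus with independent headings and $G$ is a learned map. They bound the acceleration energy and show that $O(\varepsilon^{-2}\ln(1/\alpha))$ cycles give statistical error $\varepsilon$. Classical stratification of the headings improves the rate from $K^{-1/2}$ to $K^{-3/2}$, and no choice of headings does better (Proposition 2). This leaves open what curved legs can achieve on a comparable energy budget.

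**Our approach: work on $\sigma\times\sigma^2$ tubes.** A leg with bounded acceleration and speed of order one turns by $O(\sigma)$ over a distance $\sigma$. Over that distance it stays in a tube of size about $\sigma\times\sigma^2$. The domain has room for about $\sigma^{-3}$ such tubes, and we show that each accounts for an error of order $\sigma/K^2$. A planner can randomize the tubes almost independently. An adversary can guess their directions and align their errors with probability $e^{-O(\sigma^{-3})}$. Setting $\sigma^{-3}\asymp\ln(1/\alpha)$ gives the same rate from both sides.

**Contributions.**

1. We construct latent cycles with error $O(K^{-2}\ln^{2/3}(1/\alpha))$ at a prescribed horizon $K$, divisible by four, and confidence $1-\alpha$ (Theorem 1). They work with any Lipschitz $G$, so a trained map can be reused.
2. We prove the matching lower bound for $e^{-K^{6/5}}\le\alpha\le\alpha_0$ (Theorem 2). It assumes a bounded region, a speed floor, bounded mean energy, and a bounded target that is Lipschitz and positive on a disc. It requires no pushforward structure, independence or unbiasedness.
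3. We show that radial legs under a bi-Lipschitz map cannot beat $K^{-3/2}$, and that dropping the energy bound restores the confidence exponent $1/2$ (Proposition 2).
4. For targets produced by a $C^2$ diffeomorphism, the optimal number of cycles within the class of item 2 is $\Theta(\varepsilon^{-1/2}\ln^{1/3}(1/\alpha))$ when $e^{-c/\varepsilon}\le\alpha\le\alpha_0$ (Corollary 1).

**Notation.** We write $u=\ln(1/\alpha)$ and $\mathbf e_\theta=(\cos\theta,\sin\theta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $K$ and $\alpha$. Auxiliary symbols are local to each appendix.

## 2 Problem Setup

### 2.1 Designs and Their Coverage Error

A *design* is a random $K$-tuple of legs $\mathbf x_k\in H^2([0,1];\mathbb R^2)$, with any joint law. Its error at confidence $1-\alpha$ is

$$
\operatorname{err}_\alpha(\mathbf x,f)=\inf\Big\{\varepsilon>0:\ \sup_{\operatorname{Lip}\varphi\le1}\Pr\Big(\Big|S_K(\varphi)-\int\varphi f\Big|>\varepsilon\Big)\le\alpha\Big\}.
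$$

Following [1], we charge the energy $E_{\rm acc}(\mathbf x_k)=\int_0^1|\ddot{\mathbf x}_k|^2ds$ and do not charge the turnarounds between legs. For $\Lambda\ge1$, a design is *$\Lambda$-admissible* if almost surely:

- **(A1)** $|\mathbf x_k(s)|\le\Lambda$ for all $k,s$;
- **(A2)** $|\dot{\mathbf x}_k(s)|\ge1/\Lambda$ for all $k,s$;
- **(A3)** $K^{-1}\sum_kE_{\rm acc}(\mathbf x_k)\le\Lambda^2$.

The legs need not start at a base station. They may be the unit-time pieces of one long trajectory, or be shared among a fleet.

### 2.2 The Bent Latent Trajectory

Fix $0<\delta<1$. Let $D_\delta=\{\delta\le|\mathbf z|\le1\}$, with uniform probability measure $\pi_0^\delta$. We keep the radial schedule of [1] and let the heading vary along each leg:

$$
\mathbf z_k(s)=r(s)\,\mathbf e_{\theta_k(s)},\qquad r(s)=\sqrt{\delta^2+(1-\delta^2)s}.
$$

Let $K$ be a multiple of four, let $0<\alpha\le1/2$, and put $m=\lceil\ln^{1/3}(14/\alpha)\rceil\ge2$. If $4m^2>K$, use equally spaced constant headings with a common uniform rotation. Otherwise set

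$$
\eta=\frac{4m^2}{K}\le1,\qquad \ell=\frac1{\lceil\eta^{-1/2}\rceil}\asymp\sqrt\eta .
$$

We work on the cylinder $\mathbb R\times(\mathbb R/m^2\mathbb Z)$, with points $x=(t,a)$. The construction has two independent random ingredients.

**A random bend.** Fix $\beta\in C_c^\infty((-1,1)^2)$ with $\beta(t,a)=t$ on $[-\frac12,\frac12]^2$. Let $\rho_j=2^{-j}$, and let $J\ge0$ be the least integer with $\rho_J^{3/2}\le\ell$. Define

$$
\Phi(x)=\gamma\sum_{j=0}^J\rho_j^{5/2}\sum_q\xi_{j,q}\,\beta\Big(\frac{x-q}{\rho_j}\Big),\qquad F_\pm(t,a)=a\pm\Phi(t,a).
$$

Here $q$ runs over the lattice $\rho_j\mathbb Z^2$ on the cylinder, and the $\xi_{j,q}$ are independent and uniform on $[-1,1]$. Since $\sum_j\rho_j^{1/2}<\infty$, a small absolute constant $\gamma$ makes all first and second partial derivatives of $\Phi$ at most $1/10$ in absolute value. Each $F_\pm(t,\cdot)$ is then a diffeomorphism of the circle.

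**A smooth jitter.** For $0\le i<K/4$, place independent uniform points of the sphere $\mathbb S^2$ at the times in $\ell\mathbb Z$. Join consecutive points by shortest geodesics, using a fixed smooth time change that is flat at both ends. Let $U_i(t)$ be the first coordinate of this path.

By rotation invariance, the path is uniform on $\mathbb S^2$ at each time. Hence $U_i(t)$ is uniform on $[-1,1]$. Also $|U_i'|\lesssim\ell^{-1}$ and $|U_i''|\lesssim\ell^{-2}$. Put

$$
y_i^\pm(t)=\eta\big(i+\tfrac12\pm\tfrac12U_i(t)\big).
$$

**The legs.** For each $i$ and each of the four pairs of signs, solve $F_\pm(t,a)=y_i^\pm(t)$ for $a$. This gives $K$ curves $a_k(t)$, and we set $\theta_k(s)=2\pi a_k(ms)/m^2$.

**Proposition 1 (Uniform occupancy and energy).** *The mean occupancy of the bent latent design is exactly $\pi_0^\delta$. With an absolute constant $C$, every leg satisfies $|\dot\theta_k|,|\ddot\theta_k|\le C$ and*

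$$
E_{\rm acc}(\mathbf z_k)\le\int_0^1\ddot r^2\,ds+C\big(1+\ln(1/\delta)\big).
$$

*If $G$ is a $C^2$ diffeomorphism of $\mathbb R^2$, the design $(G\circ\mathbf z_k)$ is $\Lambda_0$-admissible, where $\Lambda_0$ depends only on $G$ and $\delta$.*

The first term is the energy of a radial leg, which is of order $\delta^{-4}$ as $\delta\to0$. The proof is in Appendix A.

## 3 Theoretical Guarantees

### 3.1 Convergence Rate

**Theorem 1 (Upper bound).** *Let $K$ be a multiple of four and $0<\alpha\le1/2$. Let $G:D_\delta\to\mathbb R^2$ be $L$-Lipschitz and let $\varphi$ be $L_\varphi$-Lipschitz. For the legs $G\circ\mathbf z_k$ of Section 2.2, with probability at least $1-\alpha$,*

$$
\Big|S_K(\varphi)-\int\varphi\,d(G_\#\pi_0^\delta)\Big|\le CLL_\varphi\min\Big\{\frac{\ln^{2/3}(1/\alpha)}{K^2},\ \frac1K\Big\},
$$

*where $C$ is an absolute constant.*

**Interpretation.** Stratified legs are most vulnerable to test functions whose ridges run parallel to them. The bend makes this alignment unlikely, and the jitter makes the remaining local errors cancel. Using both $F_+$ and $F_-$ cancels the change in density caused by bending. The proof is in Appendix B.

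### 3.2 Lower Bound

**Theorem 2 (Lower bound).** *Let $\Lambda\ge1$. Let $f$ be a bounded probability density on $\mathbb R^2$ that is Lipschitz and positive on some open disc. There are $c,\alpha_0>0$, depending only on $\Lambda$ and $f$, such that every $\Lambda$-admissible design with $K$ legs satisfies*

$$
\operatorname{err}_\alpha(\mathbf x,f)\ge c\,\frac{\ln^{2/3}(1/\alpha)}{K^2}\qquad\text{whenever } e^{-K^{6/5}}\le\alpha\le\alpha_0 .
$$

**Interpretation.** Legs may cross, bunch together and change speed, so one family of legs could conceivably cancel the error of another. The proof (Appendix C) excludes this with an identity for second derivatives along curves. The identity yields test functions that respond mainly to legs of one direction. A counting argument then shows that suitable directions can be specified with $O(1)$ bits per tube.

### 3.3 The Roles of Bending and Energy

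**Proposition 2 (Two comparisons).** *Let $G$ be bi-Lipschitz on $D_\delta$ and $f=G_\#\pi_0^\delta$. Let $K\ge17$ and $e^{-K}\le\alpha\le1/4$. The following hold with constants depending on $G$ and $\delta$.*

*(a) Among designs $G(r(s)\mathbf e_{\theta_k})$ with constant headings of any joint law, the optimal error has order $K^{-3/2}\ln^{1/2}(1/\alpha)$.*

*(b) There is a design $G(r(s)\mathbf e_{\theta_k(s)})$ with $|\dot\theta_k|\lesssim1$, but with no uniform energy bound, whose error is $O(K^{-2}\ln^{1/2}(1/\alpha))$.*

Here the legs are only required to be Lipschitz. Both parts follow from standard Monte Carlo arguments (Appendix D). When $G$ is a $C^2$ diffeomorphism, the design in (b) satisfies (A1) and (A2). Thus Theorem 2 fails without (A3).

### 3.4 End-to-End Coverage Bound

**Corollary 1 (Optimal cycle count).** *In the setting of Theorem 1, let $f_{\rm target}$ have a finite first moment. With probability at least $1-\alpha$,*

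$$
\Big|S_K(\varphi)-\int\varphi f_{\rm target}\Big|\le CLL_\varphi\frac{\ln^{2/3}(1/\alpha)}{K^2}+L_\varphi W_1(G_\#\pi_0^\delta,f_{\rm target}).
$$

*Suppose also that $G$ is a $C^2$ diffeomorphism of $\mathbb R^2$, that $f=G_\#\pi_0^\delta$, and that $\Lambda\ge\Lambda_0$. There are $c,\alpha_0>0$ such that, for $e^{-c/\varepsilon}\le\alpha\le\alpha_0$, the least number of cycles in a $\Lambda$-admissible design with $\operatorname{err}_\alpha(\mathbf x,f)\le\varepsilon$ is*

$$
\Theta\big(\varepsilon^{-1/2}\ln^{1/3}(1/\alpha)\big).
$$

*The constants in this second statement depend only on $G,\delta,\Lambda$.*

The $W_1$ term is the approximation term of [1, Theorem 2(c)], and any bound on it carries over.

## 4 Comparison with Prior Methods

The table lists statistical errors, with $u=\ln(1/\alpha)$. Each entry holds under the hypotheses of the corresponding result.

| Legs | Energy per cycle bounded in $K$ | Error |
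|---|---|---|
| Radial, independent headings [1] | Yes | $O(K^{-1/2}u^{1/2})$ |
| Radial, equally spaced headings | Yes | $O(K^{-1})$ |
| Radial, best joint law (Proposition 2(a)) | Yes | $\Theta(K^{-3/2}u^{1/2})$ |
| **Best admissible design (Theorems 1 and 2)** | **Yes** | $\Theta(K^{-2}u^{2/3})$ |
| Rapid jitter (Proposition 2(b)) | No | $O(K^{-2}u^{1/2})$ |

## 5 Related Work

**Ergodic coverage.** Spectral coverage [13] and flow-matching control [15] reduce a discrepancy between occupancy and target. The annulus, radial schedule, energy convention and fixed-test-function criterion used here come from [1].

**Approximation of measures by curves.** Deterministic approximation has been studied under length constraints [4, 7] and under Sobolev constraints [6, 10]. Those criteria take the worst test function after the curve is chosen. For Lipschitz functions and a bounded planar density, they cannot decay faster than the reciprocal of the length. Our criterion fixes the test function first.

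**Randomized quadrature.** Proving lower bounds with random integrands goes back to Bakhvalov [2]. The closest result we know is due to Kunsch and Rudolf [12]. For Lipschitz functions on a $d$-dimensional cube, they show that the optimal error from $n$ points has order $n^{-1/d}\min\{1,\sqrt{u/n}\}$. With $d=2$ and $n=K^2$, this is the rate in Proposition 2(b). Theorem 2 shows that admissible time averages cannot attain its dependence on $u$. Singh, Miller and Jarosz [14] analyze the variance of line and segment sampling, including the effect of orientation. We know of no earlier sharp confidence bound under an acceleration constraint.

**Borrowed tools.** Antithetic stratification is due to Haber [9]. Randomizing a lattice to avoid resonance with the integrand appears in Krieg and Novak [11]. Our Fourier estimate is a form of the velocity averaging lemma [8]. Parabolic tubes are familiar from curvelets [5], and the cost of describing a leg reflects classical entropy bounds [3]. We prove the versions we need.

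## 6 Conclusion

Bending and correlating the latent cycles of [1] reduces the cycle count for statistical error $\varepsilon$ from order $\varepsilon^{-2}\ln(1/\alpha)$ to order $\varepsilon^{-1/2}\ln^{1/3}(1/\alpha)$. Under the hypotheses of Corollary 1, no admissible design improves this by more than a constant factor.

**Limitations and future work.** The design depends on $K$ and $\alpha$, and its guarantee holds at the end of the $K$ cycles. The lower bound uses the speed floor (A2) and the restriction $u\le K^{6/5}$. We do not know whether either can be removed. The results are planar, the constants are not optimized, and the approximation error of the learned map is unchanged.

## Appendix A. Proof of Proposition 1 (Uniform Occupancy and Energy)

**Step 1: Uniformity.** The map $(s,\theta)\mapsto r(s)\mathbf e_\theta$ sends the uniform law to $\pi_0^\delta$. This settles the case $4m^2>K$.

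In the other case, each $y_i^\pm(t)$ is uniform on the stratum $[i\eta,(i+1)\eta]$. Condition on $\Phi$ and fix $t$. The average position law of the $K/2$ curves built from $F_\pm$ has density $\partial_aF_\pm/m^2$. Since $\partial_aF_++\partial_aF_-=2$, the average over all $K$ curves is uniform.

**Step 2: Energy.** The first two derivatives of $y_i^\pm$ are bounded, because $\eta\asymp\ell^2\le1$. Implicit differentiation gives $|a_k'|,|a_k''|\lesssim1$, so $|\dot\theta_k|,|\ddot\theta_k|\lesssim1$. As $r^2$ is affine, $r\ddot r=-\dot r^2$. Therefore

$$
|\ddot{\mathbf z}_k|^2=(\ddot r-r\dot\theta_k^2)^2+(r\ddot\theta_k+2\dot r\dot\theta_k)^2\le\ddot r^2+C(1+\dot r^2).
$$

The energy bound follows from $\int_0^1\dot r^2ds=\frac12(1-\delta^2)\ln(1/\delta)$.

**Step 3: Admissibility.** We have $(1-\delta^2)/2\le|\dot{\mathbf z}_k|\lesssim1/\delta$. The quantities $G$, $DG$, $(DG)^{-1}$ and $D^2G$ are bounded on $D_\delta$. The chain rule gives (A1)–(A3). ∎

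## Appendix B. Proof of Theorem 1 (Upper Bound)

All constants in this appendix are absolute. We may assume $LL_\varphi>0$. Note that $m^3\asymp u$.

If $4m^2>K$, equally spaced headings give error at most $2\pi LL_\varphi/K$, and $1/K\lesssim u^{2/3}/K^2$. So assume $4m^2\le K$. It then suffices to prove the error bound $CLL_\varphi m^2/K^2$.

**Step 1: Local errors.** Define

$$
\psi(t,a)=\frac{m^2}{2\pi LL_\varphi}\,\varphi\big(G(r(t/m)\,\mathbf e_{2\pi a/m^2})\big)\quad\text{for }0\le t\le m,
$$

and $\psi=0$ for other $t$. Then $g=\partial_a\psi$ satisfies $|g|\le1$ almost everywhere. We regard functions on the cylinder as periodic functions on the plane.

Fix $F\in\{F_+,F_-\}$, and define $\Psi$ by $\Psi(t,F(t,a))=\psi(t,a)$. The hat functions $b_h(t)=(1-|t/\ell-h|)_+$, for integers $0\le h\le m/\ell$, sum to one on $[0,m]$. Put

$$
Z_{i,h}=\int b_h(t)\Big[\frac\eta2\Psi(t,y_i^+(t))+\frac\eta2\Psi(t,y_i^-(t))-\int_{i\eta}^{(i+1)\eta}\Psi(t,y)\,dy\Big]dt,
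$$

and let $Z(F)=\sum_{i,h}Z_{i,h}$. Using $\partial_aF_++\partial_aF_-=2$ gives

$$
S_K(\varphi)-\int\varphi\,d(G_\#\pi_0^\delta)=\frac{\pi LL_\varphi}{m^5}\big(Z(F_+)+Z(F_-)\big).
$$

Since $\eta=4m^2/K$ and $14e^{-m^3}\le\alpha$, the theorem follows from

$$
\Pr\big(|Z(F)|>C\eta^2m^3\big)\le7e^{-m^3}. \tag{2}
$$

Given $\Phi$, each $Z_{i,h}$ has mean zero. It depends only on the three sphere points of stratum $i$ at times $(h-1)\ell$, $h\ell$ and $(h+1)\ell$. Hence the variables with $h$ in a fixed class modulo 3 are conditionally independent.

**Step 2: Antithetic cancellation.** For $y\in[i\eta,(i+1)\eta]$, set

$$
E(t,y)=\frac\eta2\big[(y-y_i^+(t))_++(y-y_i^-(t))_+\big]-\frac12(y-i\eta)^2,
$$

and set $E=0$ for other $y$. The two points $y_i^\pm$ are symmetric about the center of the stratum, so $E$ vanishes at both ends of it. Thus $E$ is Lipschitz, with

$$
|E|\lesssim\eta^2,\qquad|\partial_yE|\lesssim\eta,\qquad|\partial_tE|\lesssim\eta\ell .
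$$

Integration by parts shows that the bracket in $Z_{i,h}$ equals $-\int\partial_y\Psi\,\partial_yE\,dy$.

Let $e(t,a)=b_h(t)E(t,F(t,a))/\partial_aF(t,a)$. This Lipschitz function is supported in the patch

$$
R=\{(t,a):|t-h\ell|\le\ell,\ F(t,a)\in[i\eta,(i+1)\eta]\}.
$$

The patch has area $|R|\asymp\ell\eta$ and diameter at most $C_0\ell$. Changing variables from $y$ to $a$ gives

$$
Z_{i,h}=-\int g\,\partial_ae\,dx+O(\eta^2|R|). \tag{3}
$$

Let $v=-\partial_tF/\partial_aF$ be the slope of the level curves of $F$. It satisfies $|\nabla v|\lesssim1$. Fix $x_R\in R$. If $|w-v(x_R)|\le\ell$, then $(\partial_t+w\partial_a)F=(w-v)\partial_aF=O(\ell)$ on $R$. Consequently

$$
|D_we|\lesssim\eta,\qquad\text{where } D_we=\big(\partial_ae,\ \ell^{-1}(\partial_t+w\partial_a)e\big). \tag{4}
$$

**Step 3: Averaging over slopes.** For $g_0\in L^2(\mathbb R^2)$ and $w\in\mathbb R$, define a vector field $H_w[g_0]$ by

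$$
\widehat{H_w[g_0]}(p)=\frac{p_2\,\zeta}{|\zeta|^2}\,\hat g_0(p),\qquad\zeta=\Big(p_2,\frac{p_1+wp_2}\ell\Big).
$$

For $p_2\ne0$, the squared norm of this multiplier is $(1+(w+p_1/p_2)^2/\ell^2)^{-1}$. Its integral over $w$ is $\pi\ell$. Plancherel's theorem therefore gives

$$
\int g_0\,\partial_ae=\int H_w[g_0]\cdot D_we,\qquad\iint|H_w[g_0]|^2\,dx\,dw=\pi\ell\|g_0\|_2^2. \tag{5}
$$

Tile the plane by grid squares $S$ of side $\ell$, and let $S^*$ be the closed $C_0\ell$-neighborhood of $S$. Define the deterministic functions

$$
A(x,w)=\frac1\ell\sum_S\mathbf 1_{S^*}(x)\,\big|H_w[g\mathbf 1_{S^*}](x)\big|^2,\qquad A_0(x)=\int A(x,w)\,dw .
$$

They are periodic in $a$ and vanish for $t\notin[-C,m+C]$. By (5) and $|g|\le1$,

$$
\int_QA_0\lesssim|Q|\quad\text{for every square $Q$ of side at least }\ell/2. \tag{6}
$$

Each patch $R$ lies in some $S^*$. Equations (3)–(5) and Cauchy–Schwarz give, for $|w-v(x_R)|\le\ell$,

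$$
Z_{i,h}^2\lesssim\eta^2|R|\,\ell\int_RA(x,w)\,dx+\eta^4|R|^2\lesssim\eta^4\int_R\big(1+A(x,w)\big)dx .
$$

Average over these $w$. With $C_1$ a large absolute constant, we obtain $|Z_{i,h}|\le B_{i,h}$, where

$$
B_{i,h}^2=C\eta^4\int_R\big(1+\bar A(x,v(x))\big)dx,\qquad\bar A(x,w)=\frac1\ell\int_{|w'-w|\le C_1\ell}A(x,w')\,dw'.
$$

The bounds $B_{i,h}$ depend on $\Phi$ but not on the jitter. Almost every point of the cylinder lies in at most two patches, so

$$
\sum_{i,h}B_{i,h}^2\lesssim\eta^4(m^3+V),\qquad V=\int_{\rm cylinder}\bar A(x,v(x))\,dx. \tag{7}
$$

**Step 4: An exponential moment for $V$.** Let $\mathcal F_j$ be generated by the coefficients of $\Phi$ at levels below $j$. For $0\le j\le J+1$, put

$$
Y_j(x)=\mathbb E[\bar A(x,v(x))\mid\mathcal F_j],\qquad V_j=\int Y_j\,dx.
$$

Then $(V_j)$ is a martingale with $V_{J+1}=V$. We claim that

$$
Y_j(x)\lesssim\rho_j^{-3/2}A_0(x). \tag{8}
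$$

For $j\le J$, let $q$ be a level-$j$ lattice point nearest to $x$. Then $\nabla\beta((x-q)/\rho_j)=(1,0)$. With all other coefficients fixed, $v(x)$ is affine in $\xi_{j,q}$, with slope of magnitude $\asymp\rho_j^{3/2}$. Its conditional density is therefore $O(\rho_j^{-3/2})$. Since $\int\bar A(x,w)\,dw=2C_1A_0(x)$, (8) follows. For $j=J+1$, use $\bar A\le A_0/\ell$ and $\rho_J^{3/2}\le\ell$.

In particular, $V_0\lesssim m^3$ by (6).

Now fix $j\le J$, so that $\rho_j\ge\ell/2$. Write $V_{j+1}=\sum_QX_Q$, where $X_Q=\int_QY_{j+1}$ and $Q$ runs over the squares of the level-$j$ lattice. By (6) and (8),

$$
0\le X_Q\le C_2\rho_j^{1/2}.
$$

Given $\mathcal F_j$, the variable $X_Q$ depends only on the four level-$j$ coefficients at the corners of $Q$. Color the squares with nine colors so that squares of the same color share no corner. Within a color, the $X_Q$ are conditionally independent.

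Let $0<\lambda\le\lambda_0=1/(9C_2)$. Since $e^y\le1+y+y^2$ on $[0,1]$,

$$
\mathbb E[e^{9\lambda X_Q}\mid\mathcal F_j]\le\exp\big(9\lambda(1+\rho_j^{1/2})\,\mathbb E[X_Q\mid\mathcal F_j]\big).
$$

Hölder's inequality over the nine colors yields

$$
\mathbb E[e^{\lambda V_{j+1}}\mid\mathcal F_j]\le\exp\big(\lambda(1+\rho_j^{1/2})V_j\big).
$$

The product $\Pi=\prod_{j\ge0}(1+\rho_j^{1/2})$ is finite. Iterating from $\lambda=\lambda_0/\Pi$ gives $\mathbb E e^{\lambda_0V/\Pi}\le e^{\lambda_0V_0}$. By Markov's inequality, $\Pr(V>Cm^3)\le e^{-m^3}$ for large $C$.

**Step 5: Concentration.** Condition on a value of $\Phi$ with $V\le Cm^3$. By (7), $\sum B_{i,h}^2\lesssim\eta^4m^3$. Hoeffding's inequality bounds the sum over each class modulo 3 by $C\eta^2m^3$ in absolute value, except with probability $2e^{-m^3}$. Adding the four failure probabilities proves (2). ∎

## Appendix C. Proof of Theorem 2 (Lower Bound)

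Constants in this appendix depend only on $\Lambda$ and $f$. For a deterministic family of legs, let $\mu$ be the uniform probability measure on the *times* $(k,s)\in\{1,\dots,K\}\times[0,1]$. Let $\nu$ be its image under $(k,s)\mapsto\mathbf x_k(s)$. The error (1) is $\langle\varphi,\nu-f\rangle$. We use (A3) only through its consequence $\int|\ddot{\mathbf x}|\,d\mu\le\Lambda$.

**Proposition 3 (A random test function).** *There are $c,\sigma_0>0$ and $C_*\ge1$ with the following property. Let $\sigma\le\sigma_0$ be a power of two and let $K\ge\sigma^{-5/2}$. There is a random 1-Lipschitz function $\varphi$ such that, for every deterministic family of $K$ legs satisfying (A1)–(A3),*

$$
\Pr\big(|\langle\varphi,\nu-f\rangle|\ge c(K\sigma)^{-2}\big)\ge e^{-C_*\sigma^{-3}}.
$$

To deduce Theorem 2, choose a power of two $\sigma$ with $C_*\sigma^{-3}<u\le8C_*\sigma^{-3}$. If $\alpha_0$ is small, then $\sigma\le\sigma_0$. The assumption $u\le K^{6/5}$ gives $K\ge\sigma^{-5/2}$. Draw $\varphi$ independently of the design. By Fubini's theorem, some fixed $\varphi$ has error at least $c(K\sigma)^{-2}\gtrsim u^{2/3}K^{-2}$ with probability greater than $\alpha$.

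*Proof of Proposition 3.* We define three random functions $\varphi_0,\varphi_1,\varphi_2$, whose laws do not depend on the legs, and choose each with probability $1/3$. It suffices to show that one of them succeeds for any given family. Note that $(K\sigma)^{-2}\le\sigma^3$. The threshold $\sigma_0$ is chosen after all other constants.

**Step 1: Two coarse tests.** Let $U$ be a disc on which $f$ is Lipschitz and positive, and let $U'$ be the concentric open disc of half the radius. Put

$$
\varphi_0=\min\{1,\operatorname{dist}(\cdot,\mathbb R^2\setminus U')\},\qquad p=\tfrac12\int\varphi_0f>0.
$$

If $\nu(U')<p$, then $\varphi_0$ has error at least $p$.

Next partition the plane into grid squares $Q$ of side $\sigma^2$. Call $Q$ *heavy* if $\nu(Q)\ge18\|f\|_\infty\sigma^4$, and let $H$ be the union of the heavy squares. Put $b_Q=(\sigma^2-\operatorname{dist}(\cdot,Q))_+$ and

$$
\varphi_1=\tfrac19\sum_Q\xi_Qb_Q .
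$$

The sum runs over the squares meeting the closed disc of radius $\Lambda$, and the $\xi_Q$ are independent fair signs. This function is 1-Lipschitz. A heavy square satisfies $\langle b_Q,\nu-f\rangle\ge\sigma^2\nu(Q)/2$.

Let $c_H\le18\|f\|_\infty$ be a small constant, to be fixed in Step 3. Suppose $\nu(H)\ge c_H\sigma$. Then some collection of at most $\sigma^{-3}$ heavy squares has mass at least $c_H\sigma$: take all of them, or any $\sigma^{-3}$ of them. With probability at least $2^{-\sigma^{-3}-1}$, these squares all get positive signs and the others contribute a nonnegative total. The error is then at least $c_H\sigma^3/18$.

We may therefore assume

$$
\nu(U')\ge p,\qquad\nu(H)<c_H\sigma. \tag{9}
$$

**Step 2: Cells of positions and directions.** Partition the circle of directions into $1/\sigma$ equal arcs. For an arc with center $\omega$, partition the plane into a grid of $\sigma\times\sigma^2$ rectangles whose long sides are parallel to $\omega$. A *cell* $B$ is the product of such a rectangle $T_B$ with its arc, whose center we call $\omega_B$. We write $2T_B$ and $3T_B$ for closed concentric dilates.

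Keep only the $O(\sigma^{-4})$ cells whose rectangles meet the closed disc of radius $\Lambda$. Two cells are *adjacent* if their closures meet. Rotation by $O(\sigma)$ keeps a rectangle within a bounded dilate of itself, so the adjacency graph has degree at most an absolute constant $D$.

A time $(k,s)$ *lies in* $B$ if $(\mathbf x_k(s),\dot{\mathbf x}_k(s)/|\dot{\mathbf x}_k(s)|)\in B$.

Put $A=100\Lambda^2/p$. Call a leg *tame* if $\int_0^1|\ddot{\mathbf x}_k|\le A$. Its speed is then at most $v_{\max}=2\Lambda+A$. Tame legs have two further properties.

- **(T1)** *A tame leg visits a connected set of $O(1/\sigma)$ cells.* Connectedness follows from continuity. For the count, split $[0,1]$ into $O(1/\sigma)$ intervals on which $\int(1+|\ddot{\mathbf x}_k|)\le\sigma$. On each, the direction changes by $O(\sigma)$, and the leg stays within $\sigma^2$ of a tangent segment of length $O(\sigma)$. So it visits $O(1)$ cells there.
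- **(T2)** *A tame leg spends time $O(\sigma)$ in any cell.* Split $[0,1]$ into $O(1)$ intervals on which $\int|\ddot{\mathbf x}_k|\le1/(2\Lambda)$. On each, the velocity has component at least $1/(2\Lambda)$ in a fixed direction.

**Step 3: Regular times.** Let $\tau=6\Lambda\sigma$. The *window* of a time $(k,s)$ is the interval $[s-\tau,s+\tau]$ on leg $k$. Consider the conditions:

- **(R1)** $\mathbf x_k(s)\in U'$ and $s\in[\tau,1-\tau]$;
- **(R2)** leg $k$ is tame, and the integral of $|\ddot{\mathbf x}_k|$ over the window is at most $A\sigma$.

By (9), Fubini and Markov, both hold on a set of times of measure at least $p-2\tau-13\Lambda^2/A\ge3p/4$.

Suppose such a time lies in $B$. Throughout its window,

$$
\dot{\mathbf x}_k\cdot\omega_B\ge\frac1{2\Lambda},\qquad|\dot{\mathbf x}_k\cdot\omega_B^\perp|\lesssim\sigma. \tag{10}
$$

The leg thus travels at least $3\sigma$ along $\omega_B$ in each half of the window, and drifts sideways by $O(\sigma^2)$. This gives a constant $C_3$ with the following property.

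> **(P)** For every $y\in3T_B$, the window contains an interval of length $\sigma^2/v_{\max}$ on which the leg is within $C_3\sigma^2$ of $y$ and its direction is within $C_3\sigma$ of $\omega_B$.

Call a time *regular* if it satisfies (R1), (R2) and

- **(R3)** throughout its window, the leg is at distance greater than $2C_3\sigma^2$ from $H$.

Let $H^+$ be the closed $(2C_3+1)\sigma^2$-neighborhood of $H$. The set $H^+\setminus H$ is covered by $O(1)$ non-heavy squares per heavy square, so $\nu(H^+)\lesssim\nu(H)$. If a time satisfies (R1) and (R2) but not (R3), its window spends time at least $\sigma^2/v_{\max}$ in $H^+$. By Fubini and Markov, such times have measure

$$
\lesssim\tau\,\nu(H^+)/\sigma^2\lesssim c_H.
$$

Fix $c_H$ small enough that the regular times have measure at least $p/2$.

**Step 4: Bounded overlap.** Let $g_B$ be the measure of the regular times lying in $B$. On each leg, choose a maximal set of such times that are pairwise more than $\tau$ apart. Let $a_B$ be the total number chosen. Their windows cover all regular times in $B$, and no time belongs to more than two of these windows. In particular,

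$$
g_B\lesssim\sigma a_B/K. \tag{11}
$$

We claim that

$$
\sum_Ba_B\mathbf 1_{3T_B}(y)\lesssim K\sigma^2\qquad\text{for all }y\in\mathbb R^2. \tag{12}
$$

Suppose the sum is nonzero. By (P) and (R3), the disc of radius $C_3\sigma^2$ about $y$ misses $H$. Its $\nu$-mass is therefore $O(\sigma^4)$.

On the other hand, by (P), each cell with $y\in3T_B$ accounts for times of measure $\gtrsim a_B\sigma^2/K$ in this disc, with directions within $C_3\sigma$ of $\omega_B$. A given direction is this close to only $O(1)$ centers $\omega$. For each center, $y$ lies in $O(1)$ rectangles $3T_B$. So each time is counted $O(1)$ times, which proves (12).

Two consequences will be used. By (11) and (12), $g_B\lesssim\sigma^3$. Integrating (12) over a disc containing all the $3T_B$ gives $\sum_B\sigma a_B/K\lesssim1$.

**Step 5: Slowly varying weights.** For $v\ne0$, define

$$
\chi_B(v)=\frac{\sigma^2|v|^2}{\sigma^2(v\cdot\omega_B)^2+(v\cdot\omega_B^\perp)^2}.
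$$

If $v$ makes angle $\vartheta$ with $\omega_B$, then $\chi_B(v)\le\min\{1,\sigma^2/\sin^2\vartheta\}$. The sum of this bound over the $1/\sigma$ centers is $O(1)$. Let $e_B$ be the number of leg endpoints in $3T_B$, and put

$$
M_B=\sigma^4+\frac{\sigma(a_B+e_B)}K+\int\mathbf 1_{3T_B}(\mathbf x)\,\chi_B(\dot{\mathbf x})\,(1+|\ddot{\mathbf x}|)\,d\mu .
$$

Each endpoint lies in $O(1/\sigma)$ rectangles $3T_B$. Together with Step 4, these estimates give $\sum_BM_B\lesssim1$.

Let $W_B$ be $\sum_{B'}(2D)^{-d(B,B')}M_{B'}$ rounded up to a power of two, where $d$ is the graph distance. Then

$$
W_B\ge M_B,\qquad\sum_BW_B\lesssim1,\qquad W_B\le4D\,W_{B'}\ \text{ for adjacent }B,B'. \tag{13}
$$

Call $B$ *good* if $W_B\le C_4g_B$. Choose $C_4$ so large that the other cells have $\sum g_B\le p/4$. By Step 3, (11) and (12),

$$
\sum_{B\text{ good}}g_B\ge p/4,\qquad\sum_{B\text{ good}}W_B\mathbf 1_{3T_B}\le C_5\sigma^3. \tag{14}
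$$

**Step 6: A directional identity.** Fix a good cell $B$ and write $W=W_B$. Center coordinates at $T_B$ and rescale them:

$$
X=\big(\mathbf x\cdot\omega_B/\sigma,\ \ \mathbf x\cdot\omega_B^\perp/\sigma^2\big).
$$

Now $T_B$ is a unit square $T$. We transport the measures $\nu$ and $f$ to these coordinates.

Let $\kappa$ be a smooth radial probability density supported in the unit disc, and let $\kappa_\rho=\rho^{-2}\kappa(\cdot/\rho)$. Let $h$ be the Newtonian potential with $\Delta h=\kappa_{1/2}-\kappa_1$. The right side is radial and has integral zero, so $h$ is smooth, radial and supported in the unit disc. Put

$$
h_\rho=h(\cdot/\rho),\qquad R_\rho(y)=\langle\partial_2^2h_\rho(\cdot-y),\ \nu-f\rangle .
$$

Then $\Delta h_\rho=\kappa_{\rho/2}-\kappa_\rho$. We only use $y\in2T$ and $\rho\le1/2$, so all supports lie in $3T$.

Along a leg, let $V=\dot X$ and $Y=(-V_1,V_2)/|V|^2$. For any smooth $\phi$, expanding the right side verifies

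$$
\partial_2^2\phi(X)=\frac{V_1^2}{|V|^2}\,\Delta\phi(X)+\frac d{ds}\big[Y\cdot\nabla\phi(X)\big]-\dot Y\cdot\nabla\phi(X). \tag{15}
$$

We have $|V|^2=|\dot{\mathbf x}|^2/(\sigma^2\chi_B(\dot{\mathbf x}))$ and $|\dot V|\le|\ddot{\mathbf x}|/\sigma^2$. By (A2),

$$
\frac{V_1^2}{|V|^2}\le\chi_B(\dot{\mathbf x}),\qquad|Y|\le\Lambda\sigma,\qquad|\dot Y|=\frac{|\dot V|}{|V|^2}\le\Lambda^2\chi_B(\dot{\mathbf x})\,|\ddot{\mathbf x}|. \tag{16}
$$

Let $\lambda$ be the image of the positive measure $(V_1^2/|V|^2)\mu$ under $X$. Then $\lambda(3T)\le W$. Integrate (15) with $\phi=h_\rho(\cdot-y)$ over all legs, and subtract the contribution of $f$. This gives

$$
R_\rho(y)=(\kappa_{\rho/2}-\kappa_\rho)*\lambda(y)+E_\rho(y), \tag{17}
$$

where $E_\rho$ collects the endpoint terms, the $\dot Y$ term and the contribution of $f$.

Let $\Gamma$ be the intersection of $2T$ with any translate of $2\rho\mathbb Z^2$. The open discs of radius $\rho$ about its points are disjoint, and $|\nabla h_\rho|\lesssim1/\rho$. By (16) and the definition of $M_B$, the endpoint and $\dot Y$ terms have absolute values summing to $O(W/\rho)$ over $\Gamma$.

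Since $g_B>0$, the rectangle $T_B$ meets $U'$, so $3T_B\subset U$. In the new coordinates, the density of the target therefore has $X_2$-derivative $O(\sigma^5)$ on $3T$. One integration by parts bounds its contribution by $O(\sigma^5\rho)$ at each of the $O(\rho^{-2})$ points of $\Gamma$. As $W\ge\sigma^4$, we conclude that

$$
\sum_{y\in\Gamma}|E_\rho(y)|\lesssim\frac W\rho,\qquad\sum_{y\in\Gamma}|R_\rho(y)|\lesssim\frac W{\rho^2},\qquad\|E_\rho\|_{L^1(2T)}\lesssim\rho W. \tag{18}
$$

The last bound is the first one averaged over translates.

**Step 7: A good cell is detected at some scale.** Let $\bar\rho\le1/2$ be a small constant power of two. Let $\rho_*$ be the largest power of two not exceeding $\bar\rho^{\,3}\sigma/(KW)$. Since $1\le a_B\le KW/\sigma$, we have $\rho_*\le a_B\rho_*\le\bar\rho^{\,3}$. Put $\rho_j=2^j\rho_*$, where $j$ ranges over the positive integers with $\rho_j\le\bar\rho$.

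Let $Z\subset2T$ be the $\rho_*$-neighborhood of the positions occupied at regular times in $B$. By (10), these positions lie on $a_B$ arcs, each of length $O(1)$ in the $X$ coordinates. Hence $|Z|\lesssim a_B\rho_*\le\bar\rho^{\,3}$.

At times lying in $B$ we have $|V_2|\le4V_1$, so $V_1^2/|V|^2\ge1/17$. It follows that

$$
\int_Z\kappa_{\rho_*}*\lambda\ge\frac{g_B}{17}\ge\frac W{17C_4},\qquad\int_Z\kappa_{\bar\rho}*\lambda\lesssim|Z|\,\bar\rho^{-2}W\lesssim\bar\rho\,W .
$$

Sum (17) over the scales $\rho_j$ and integrate over $Z$. The kernels telescope to $\kappa_{\rho_*}-\kappa_{\bar\rho}$, and by (18) the error terms total $O(\bar\rho W)$. Fixing $\bar\rho$ small enough gives

$$
\sum_j\|R_{\rho_j}\|_{L^1(2T)}\gtrsim W. \tag{19}
$$

**Step 8: A random test function for one cell.** For each $j$, independently choose a uniform translate of $2\rho_j\mathbb Z^2$, and let $\Gamma_j$ be its intersection with $2T$. With independent fair signs $\xi_{j,y}$, define

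$$
\psi_{B,W}=\sigma^2\rho_*\sum_j\sum_{y\in\Gamma_j}\xi_{j,y}\,(\partial_2^2h)\Big(\frac{X-y}{\rho_j}\Big).
$$

This definition uses only the pair $(B,W)$ and the parameters $K,\sigma$. The function is supported in $3T_B$. Its gradient in the original coordinates is $O(\sum_j\rho_*/\rho_j)=O(1)$.

Put $N_j=4\rho_j^2W^{-1}\sum_{y\in\Gamma_j}|R_{\rho_j}(y)|$. These variables are independent, and they are bounded by a constant by (18). By (19), $\mathbb E\sum_jN_j\gtrsim1$. Since $\operatorname{Var}(\sum_jN_j)\lesssim\mathbb E\sum_jN_j$, the Paley–Zygmund inequality gives $\sum_jN_j\gtrsim1$ with probability bounded below.

Condition on translates for which this holds. Then $\langle\psi_{B,W},\nu-f\rangle$ is a sum of independent signs with coefficients $\sigma^2\rho_*\rho_j^2R_{\rho_j}(y)$. Apply Cauchy–Schwarz first over the $O(\rho_j^{-2})$ points of $\Gamma_j$ and then over $j$. The variance of the sum is

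$$
\gtrsim\sigma^4\rho_*^4W^2\sum_j4^jN_j^2\ \ge\ \sigma^4\rho_*^4W^2\Big(\sum_jN_j\Big)^2\gtrsim\Big(\frac{\sigma^4}{K^2W}\Big)^2 .
$$

A weighted sum of independent fair signs is at least half its standard deviation with probability at least $3/32$, by Paley–Zygmund and symmetry. Therefore every good cell satisfies

$$
\Pr\Big(\Big\langle\frac{W_B}{\sigma^3}\,\psi_{B,W_B},\ \nu-f\Big\rangle\ge\frac{c_1\sigma}{K^2}\Big)\ge c_1 \tag{20}
$$

for a constant $c_1>0$.

**Step 9: Many good cells can be guessed.** Let $n=\lceil c_2\sigma^{-3}\rceil$. Since $g_B\lesssim\sigma^3$, we can choose $c_2$ so that any collection of fewer than $n$ cells has $\sum g_B\le p/8$.

Collect good cells greedily. While fewer than $n$ have been collected, the remaining good cells have $\sum g_B\ge p/8$ by (14). Some leg therefore spends regular time at least $p/8$ in them. That leg is tame, so by (T2) it visits $\gtrsim1/\sigma$ of them. Add these cells to the collection. After $O(\sigma^{-2})$ legs we have at least $n$ good cells, and we keep exactly $n$.

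Label each cell $B$ by $W_B$. By (T1), the cells visited by a tame leg can be traversed by a walk of $O(1/\sigma)$ steps around a spanning tree. There are $O(\sigma^{-4}\ln(1/\sigma))$ choices for the first labeled cell. By (13) and the degree bound, there are $O(1)$ choices for each subsequent labeled cell. Hence there are $e^{O(1/\sigma)}$ possible labeled walks.

Choosing $O(\sigma^{-2})$ such walks, and then a subset of their cells, leaves $e^{O(\sigma^{-3})}$ possibilities. Let $\mathcal D$ consist of those possibilities $\mathcal B$ that have exactly $n$ labeled cells and satisfy

$$
\sum_{(B,W)\in\mathcal B}W\,\mathbf 1_{3T_B}\le C_5\sigma^3 .
$$

The list $\mathcal D$ does not depend on the legs. By (14), it contains our collection of good cells with their true labels.

**Step 10: Conclusion.** Choose $\mathcal B$ uniformly from $\mathcal D$, draw the functions $\psi_{B,W}$ independently, and set

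$$
\varphi_2=c_3\sum_{(B,W)\in\mathcal B}\frac W{\sigma^3}\,\psi_{B,W}.
$$

(If $\mathcal D$ is empty, no family satisfies (9), and we set $\varphi_2=0$.) The overlap condition defining $\mathcal D$ makes $\varphi_2$ 1-Lipschitz for a small constant $c_3$.

With probability at least $|\mathcal D|^{-1}c_1^n\ge e^{-C\sigma^{-3}}$, the collection of Step 9 is chosen and all $n$ events in (20) occur. In that case

$$
\langle\varphi_2,\nu-f\rangle\gtrsim\frac{n\sigma}{K^2}\gtrsim(K\sigma)^{-2}.
$$

This proves Proposition 3, and hence Theorem 2. ∎

## Appendix D. Proofs of Proposition 2 and Corollary 1

**Proposition 2(a).** Draw one heading uniformly from each of $K$ equal arcs, independently. For 1-Lipschitz $\varphi$, each summand of $S_K$, including its factor $1/K$, has range $O(K^{-2})$. Hoeffding's inequality gives the upper bound.

For the lower bound we use [12, Lemma 2.1], which states the following. Let $K\ge17$, and suppose a function class contains all signed sums of $N\ge5K+6$ disjointly supported functions with common integral $\gamma>0$. Then, for $\alpha<1/3$, every randomized $K$-point rule has worst-case error at confidence $1-\alpha$ at least

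$$
\gamma\min\Big\{\sqrt{K\log_4(1/(3\alpha))},\ K\Big\}.
$$

Apply this to tents of slope one on $5K+6$ equal arcs of the circle, for which $\gamma\asymp K^{-2}$. For a signed sum $\phi$ of these tents, define $\varphi(G(\mathbf z))=\phi(\arg\mathbf z)$. This function has Lipschitz constant bounded in terms of $G$ and $\delta$, and it extends to $\mathbb R^2$ with the same constant. Its time average is $K^{-1}\sum_k\phi(\theta_k)$, and its target mean is the average of $\phi$ over the circle. The lower bound follows. ∎

**Proposition 2(b).** Take $K$ independent jitters as in Section 2.2, with nodes spaced $1/K$ apart, and put

$$
\theta_k(s)=\frac{2\pi}K\Big(k+\frac12U_k(s)\Big).
$$

The mean occupancy is uniform and $|\dot\theta_k|\lesssim1$. Cutting the legs at the nodes writes the error as a sum of $K^2$ centered terms, each of size $O(K^{-3})$. Terms whose time intervals have the same parity are independent. Hoeffding's inequality gives the bound $O(K^{-2}\sqrt u)$. ∎

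**Corollary 1.** The first statement follows from Theorem 1 and Kantorovich–Rubinstein duality. Theorem 1 and Proposition 1 show that $O(\varepsilon^{-1/2}u^{1/3})$ cycles suffice.

For the converse, the density $f=G_\#\pi_0^\delta$ is bounded, and it is positive and $C^1$ on the interior of $G(D_\delta)$. So Theorem 2 applies, say with constant $c'$. Consider an admissible design with $K$ legs and error at most $\varepsilon$. If $K\ge u^{5/6}$, Theorem 2 gives $K\gtrsim\varepsilon^{-1/2}u^{1/3}$.

If $K<u^{5/6}$, repeat every leg $\lceil u^{5/6}/K\rceil$ times. This preserves admissibility and error, and the new number of legs lies between $u^{5/6}$ and $2u^{5/6}$. Theorem 2 then gives $\varepsilon\ge c'/(4u)$. With $c=c'/8$, this contradicts $u\le c/\varepsilon$. ∎
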